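\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\aname}{{\tt QuGT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\TO}{\widetilde{\mathcal{O}}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}

\title{\aname: Distributed Non-Convex Optimization with\\ Near-Optimal Quantum Communication}
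\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much $n$ agents must communicate to find an $\epsilon$-stationary point of the average of their smooth non-convex functions when they can exchange qubits. Let $T=L\Delta/\epsilon^2$ be the iteration count of gradient descent, and charge a classical broadcast once. In high dimension $d$, the answer is $\widetilde\Theta(d(n+T))$, whereas for classical protocols it is $\widetilde\Theta(d(n+\sqrt n\,T))$. Quantum links therefore save a factor of up to $\sqrt n$ over every classical compression scheme, but cannot improve the product $dT$. The upper bound is attained by a quantum gradient tracking algorithm (\aname). It uses only classical stochastic gradients and has near-optimal $\TO(\epsilon^{-3})$ sample complexity for arbitrarily heterogeneous data. The lower bounds allow arbitrary encodings, unlimited local computation and, in the quantum case, prior entanglement.
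\end{abstract}

\section{Introduction}
Agents that train a model on separate data spend two resources: samples and communication. For smooth non-convex problems, the number of stochastic gradients needed is well understood. Under mean square smoothness it is of order $\epsilon^{-3}$ \cite{fang,arjevani}, and the {\tt DoCoM} algorithm of Yau and Wai \cite{docom} attains this order with compressed messages and heterogeneous data.

This paper concentrates on communication. Shorter messages usually mean more iterations, so the quantity of interest is the total traffic. Gradient descent takes $\BO(T)$ iterations, where $T=L\Delta/\epsilon^2$, and transmits $\BO(ndT)$ numbers. When the iterate can be broadcast, {\tt MARINA} \cite{marina} lowers this to $\BO(d(n+\sqrt nT))$ by averaging independent compression errors. Lower bounds that grow with $T$ have so far restricted the algorithm or the compressor \cite{huang,tyurin25,tyurin26}. Meanwhile, quantum messages can be exponentially shorter than classical ones for inference and gradient estimation in certain models \cite{gilboa}. This raises the question:
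\begin{center}
\emph{How little communication suffices for distributed non-convex optimization if every encoding,\\ classical or quantum, is allowed? Can it be reached with near-optimal sample complexity?}
\end{center}
We answer both parts in high dimension, up to logarithmic factors; see Table~\ref{tab}.
\begin{itemize}
\item We design \aname, which communicates $\TO(d(n+T))$ qubits and bits in total. After initialization, all $n$ agents together send $\TO(d)$ per iteration on average. Its sample complexity has the same dependence on $\epsilon$ and the same linear speedup as {\tt DoCoM}.
\item We prove that every quantum protocol needs $\Omega(d(n+T))$ communication. In particular, an exponential quantum saving is impossible for general smooth objectives.
\item We show that the quantum advantage is unconditional. A noisy version of the same hard instance forces every classical protocol to send $\Omega(d(n+\sqrt nT))$ bits.
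\end{itemize}

\begin{table}[t]
\centering
\caption{\textbf{Total communication for an $\epsilon$-stationary point}, omitting logarithmic factors. A broadcast is charged once. Theorems~\ref{th:upper} and \ref{th:lower} give the conditions on $d$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
\bf Result & \bf Communication & \bf Messages & \bf Remarks\\
\hline
Gradient descent & $ndT$ & classical & exact gradients\\
{\tt MARINA} \cite{marina} & $d(n+\sqrt nT)$ & classical & exact gradients\\
\aname{} (Theorem~\ref{th:upper}) & $d(n+T)$ & quantum & $\TO(\epsilon^{-3})$ stochastic gradients\\
\hline
Lower bound (Theorem~\ref{th:lower}a) & $d(n+T)$ & quantum & all protocols\\
Lower bound (Theorem~\ref{th:lower}b) & $d(n+\sqrt nT)$ & classical & all protocols\\
\hline
\end{tabular}
\end{table}

\paragraph{Related Works}
The study of bit complexity in optimization began with Tsitsiklis and Luo \cite{tl}. Korhonen and Alistarh \cite{ka} proved unconditional bounds of order $nd$ times a logarithm for quadratics. Bounds for mean estimation appear in \cite{bgmnw}. Our classical instance spreads a weak signal over all agents, as is done there and in the finite-sum oracle bound of Peng, Tang and Jia \cite{ptj}. Babichenko, Dobzinski and Nisan \cite{bdn} embedded communication problems in discrete local search.

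In the quantum setting, Gilboa et al.\ \cite{gilboa} study structured models, and Montanaro and Shao \cite{ms} study regression with a quantum state as output. Speedups such as \cite{sz} assume quantum access to the gradient oracle, which we do not. Dufoulon, Magniez and Pandurangan \cite{dmp} save messages in a model where the recipient of a message may be in superposition. Our recipients are classical, and we pay for every qubit on every link. We simulate superposed recipients by batching many coordinates, in the spirit of parallel memory lookups \cite{beals} and permutation compressors \cite{permk}. Our quantum lower bound builds on the methods of Razborov \cite{razborov} and Sherstov \cite{sherstov}.

\paragraph{Notations} $\norm{\cdot}$ is the Euclidean or spectral norm, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. $\TO$ hides factors polylogarithmic in the problem parameters and the inverse failure probability.

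\section{Problem Setup \& Background}
The agents start at $\theta^0=0$ and seek $\theta\in\RR^d$ with $\norm{\nabla f(\theta)}\le\epsilon$, where
\[
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\EE_{\zeta\sim\mu_i}[f_i(\theta;\zeta)],\qquad f(\theta^0)-\inf f\le\Delta .
\]
We use the assumptions of \cite{docom} on the objective. No similarity between the $f_i$ is required.

\begin{assumption}\label{ass:lips}
For all $i,\theta,\theta'$, $\ \EE_\zeta\norm{\nabla f_i(\theta;\zeta)-\nabla f_i(\theta';\zeta)}^2\le L^2\norm{\theta-\theta'}^2$.
\end{assumption}
\begin{assumption}\label{ass:stoc}
For all $i,\theta$, $\ \EE_\zeta\nabla f_i(\theta;\zeta)=\nabla f_i(\theta)$ and $\EE_\zeta\norm{\nabla f_i(\theta;\zeta)-\nabla f_i(\theta)}^2\le\sigma^2$.
\end{assumption}

\paragraph{Communication Model}
In each step of a \emph{quantum protocol}, one agent either sends a qubit to one other agent or broadcasts a classical bit. The bits broadcast so far determine the type of the next step and who takes part in it. Local computation, shared randomness and prior entanglement are free. Agent~1, called the \emph{hub}, produces the output. The \emph{cost} is the maximum number of steps. A \emph{classical protocol} has no qubits or entanglement. We may assume that it broadcasts all its messages, which is the usual blackboard model.

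The schedule is public, so a cost limit can be enforced on all inputs. We can therefore also run a protocol on inputs that violate the assumptions, with no guarantee on its output.

\paragraph{Quantum Tools} We use three published results.

\begin{fact}[Amplitude estimation {\cite[Theorem 12]{bhmt}}]\label{f:ae}
Let $\ket\Psi=\sqrt{1-a}\,\ket{\Psi_0}+\sqrt a\,\ket{\Psi_1}$, where $\ket{\Psi_b}$ are unit vectors and $Z$ is a unitary with $Z\ket{\Psi_b}=(-1)^b\ket{\Psi_b}$. Let $G=(2\ket\Psi\langle\Psi|-I)Z$. Phase estimation on one copy of $\ket\Psi$, with $P-1$ controlled applications of $G$, returns $\tilde a$ such that $|\tilde a-a|\le\pi/P+\pi^2/P^2$ with probability at least $8/\pi^2$.
\end{fact}

\begin{fact}[\cite{razborov,ls}; see also \cite{sherstov}]\label{f:trace}
The matrix of acceptance probabilities of a two-party protocol on $X\times Y$ that exchanges $q$ qubits, with any prior entanglement, has trace norm at most $4^q\sqrt{|X||Y|}$.
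\end{fact}

\begin{fact}[\cite{ns}]\label{f:ns}
If Alice holds $b$ uniform bits and sends $q$ qubits, Bob recovers all the bits with probability at most $2^{2q-b}$. This holds with any prior entanglement and any amount of communication from Bob.
\end{fact}

If the agents are split into two groups, the \emph{traffic} between them is the maximum number of crossing qubits plus broadcast bits. Traffic $\cost$ can be simulated by $2\cost$ qubits sent alternately. Hence, if the hub outputs a sign with expectation $\mathsf{P}(x,y)$ on the groups' inputs $(x,y)$, Fact~\ref{f:trace} gives, for every real matrix $S$ and uniform $(x,y)$,
\begin{equation}\label{eq:disc}
\big|\EE[\mathsf{P}(x,y)S(x,y)]\big|\le 2^{4\cost+6}\,\frac{\norm S}{\sqrt{|X||Y|}} .
\end{equation}

\section{Proposed \aname{} Algorithm}
Suppose $m$ agents hold vectors of norm $R$, and the hub wants their mean to accuracy $\alpha$. Random sparsification polls about $(R/\alpha)^2$ agents for each coordinate. Amplitude estimation needs only $R/\alpha$ polls, but each poll addresses all agents in superposition and so occupies all $m$ links. For a single coordinate this gains nothing.

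The first ingredient of \aname{} is to poll for all coordinates \emph{at the same time}. In almost every branch of the superposition the polls are spread evenly over the agents. A packet of fixed size $\TO(1+d/m)$ on each link can then carry all of them.

\begin{lemma}[Quantum averaging]\label{lem:avg}
Let $m$ agents hold $v_1,\dots,v_m\in\RR^d$, and let $R\ge\alpha>0$. There is a protocol ${\tt QAvg}(R,\alpha)$ of cost $\TO((d+m)R/\alpha)$, using no prior entanglement, with the following guarantee. If $\frac1m\sum_i\norm{v_i}\le R$, the hub obtains $\frac1m\sum_iv_i$ to within $\alpha$ with probability at least $0.9$.
\end{lemma}

The proof is in Appendix~\ref{app:avg}. The second ingredient is to track the gradient by differences over dyadic time intervals, as in private optimization \cite{asi,arora}, with the normalized steps of \cite{fang}. A difference across $k$ steps has size $k\epsilon$, so it costs $\TO(kd)$ to average. It is needed only once every $k$ steps. Each time scale therefore costs $\TO(d)$ per iteration.

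Set $J=\lceil\log_2(8T)\rceil+2$ and $\alpha=\epsilon/(8J)$. To \emph{boost} a trial that produces a vector, the agents repeat it independently $\BO(\log(2T/p))$ times, where $p$ is the permitted failure probability. The hub selects a result that is within $2\alpha/3$ of more than half of the results, or zero if there is none. It rounds this vector to the grid $(\alpha/\sqrt d)\mathbb Z^d$ and broadcasts it. A vector of norm above $20T\epsilon$ is replaced by zero, so the broadcast has $\TO(d)$ bits.

\begin{algorithm}[h]
\caption{\aname{} Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \underline{\textsc{(Initialize)}} Obtain $g^0$ by boosting the following trial. Each agent averages $1+\lceil720\sigma^2/(n\alpha^2)\rceil$ stochastic gradients at $\theta^0$ and rounds to the grid $(\alpha/(6\sqrt d))\mathbb Z^d$. It broadcasts the integer coordinates modulo $\lceil 200nJ\sqrt{dT}\rceil$. The hub adds them, takes the residues of least absolute value, and multiplies by $\alpha/(6n\sqrt d)$.
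\FOR{$t=1,\dots,\lfloor8T\rfloor+1$}
\STATE \underline{\textsc{(Test)}} If $\norm{g^{t-1}}\le3\epsilon/4$, all agents output $\theta^{t-1}$ and stop.
\STATE \underline{\textsc{(Update)}} All agents set $\theta^t=\theta^{t-1}-\frac{\epsilon}{2L}\,g^{t-1}/\norm{g^{t-1}}$.
\STATE Let $k$ be the largest power of two dividing $t$, and put
\[
r=k\epsilon,\qquad m=\min\{n,\lceil720r^2/\alpha^2\rceil\},\qquad b=1+\big\lceil720\min\{r^2,4\sigma^2\}/(m\alpha^2)\big\rceil .
\]
\STATE \underline{\textsc{(Average)}} Obtain $D^t$ by boosting the following trial. The hub announces a uniformly random set of $m$ agents. Each of them lets $v_i$ be the mean of $\nabla f_i(\theta^t;\zeta)-\nabla f_i(\theta^{t-k};\zeta)$ over $b$ fresh samples. They run ${\tt QAvg}(10r,\alpha/6)$.
\STATE \underline{\textsc{(Track)}} All agents set $g^t=g^{t-k}+D^t$.
\ENDFOR
\STATE Output $\theta^0$.
\end{algorithmic}
\end{algorithm}

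Modular encoding, used also in \cite{moniqua}, makes the cost of line 1 independent of the size of the local gradients.

\subsection{Main Results}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:lips} and \ref{ass:stoc}, let $T=L\Delta/\epsilon^2\ge1$ and $d\ge n$. With probability at least $1-p$, \aname{} gives all agents the same point $\theta$ with $\norm{\nabla f(\theta)}\le\epsilon$. Its cost and its total number of samples are, respectively,
\begin{equation}\label{eq:upper}
\TO\big(d(n+T)\big)\qquad\text{and}\qquad \TO\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}+n+\sqrt n\,T\Big).
\end{equation}
Replacing {\tt QAvg} by direct transmission gives a classical protocol of cost $\TO(d(n+\sqrt nT))$.
\end{theorem}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C_0>0$ such that the following holds for $n\ge2$, $T\ge C_0$ and $d\ge C_0T\log(nd)$. Let each agent know its $L$-smooth function $f_i$ completely. Consider a protocol that finds an $\epsilon$-stationary point with probability at least $2/3$ whenever $f(0)-\inf f\le\Delta$.
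\begin{enumerate}
\item[(a)] If the protocol is quantum, its cost is at least $c\,d(n+T)$. Moreover, for every split of the agents into two groups of size at least $n/3$, the traffic is at least $c\,dT$.
\item[(b)] If the protocol is classical, its cost is at least $c\,d(n+\sqrt nT)$.
\end{enumerate}
\end{theorem}

\paragraph{Near-optimal Communication and Sample Complexity}
Where both theorems apply, the quantum and classical complexities are $\widetilde\Theta(d(n+T))$ and $\widetilde\Theta(d(n+\sqrt nT))$. For $T\ge n$ their ratio is $\widetilde\Theta(\sqrt n)$. The saving costs only logarithmic factors in samples. With a classical gradient oracle and in high dimension, the first two sample terms in \eqref{eq:upper} are necessary by \cite{arjevani}, and the last two by \cite{ptj}.

\paragraph{Impacts of Network Topology}
Theorem~\ref{th:lower}a also covers decentralized algorithms without broadcast. Suppose $w$ links cross a balanced cut and each carries $B$ qubits per round. Then $\Omega(dT/(wB))$ rounds are needed, whatever the compressor. On a ring, some link must carry $\Omega(dT)$ qubits. Classical messages match this up to logarithms: repeat line 1 at every iterate, adding the residues along a spanning tree. Quantum links thus give no polynomial reduction of the bottleneck load on a ring. The advantage of \aname{} relies on the hub and on charging a broadcast once.

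\paragraph{PL Condition}
Restarting the algorithm gives linear convergence.
\begin{corollary}
Under Assumptions~\ref{ass:lips} and \ref{ass:stoc}, let $d\ge n$, and suppose that $\norm{\nabla f}^2\ge2\mu(f-\inf f)$ everywhere for some $0<\mu\le L$. For $\epsilon'\le\Delta/2$, a point with $f(\theta)-\inf f\le\epsilon'$ can be found with probability $1-p$ at cost $\TO\big(d(n+L/\mu)\log(\Delta/\epsilon')\big)$.
\end{corollary}
\begin{proof}
Run \aname{} with $\epsilon^2=\mu\Delta$, so that $T=L/\mu$. Its output has gap at most $\epsilon^2/(2\mu)=\Delta/2$. Restart from there with $\Delta$ halved, and divide $p$ among the $\lceil\log_2(\Delta/\epsilon')\rceil$ runs.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
We first show that, given the past, each trial is within $\alpha/3$ of its target with probability at least $0.7$.

In line 1, Chebyshev's inequality puts the mean of the unrounded vectors within $\alpha/6$ of $\nabla f(\theta^0)$ with probability at least $0.95$. Rounding adds at most $\alpha/6$. Since $\norm{\nabla f(\theta^0)}\le\sqrt{2L\Delta}=\epsilon\sqrt{2T}$, each coordinate of the integer sum then has absolute value at most $6n\sqrt d\,(8J\sqrt{2T}+1)$. This is less than half the modulus, so the hub recovers the sum.

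In line 6, $\norm{\theta^t-\theta^{t-k}}\le r/L$. A single gradient difference therefore has second moment at most $r^2$ and, for a fixed agent, variance at most $\min\{r^2,4\sigma^2\}$. The mean $\bar v$ of the $v_i$ satisfies
\[
\EE\norm{\bar v-\nabla f(\theta^t)+\nabla f(\theta^{t-k})}^2\le\frac{r^2}{m}\mathbf 1\{m<n\}+\frac{\min\{r^2,4\sigma^2\}}{mb}\le\frac{\alpha^2}{360}.
\]
This error exceeds $\alpha/6$ with probability at most $0.1$. The mean of the $\norm{v_i}$ exceeds $10r$ with probability at most $0.1$. Lemma~\ref{lem:avg} now gives the claim.

By Hoeffding's inequality and a union bound, with probability $1-p$ a majority of the trials is accurate in every boosting step. A result can then be selected, and it is within $2\alpha/3$ of some accurate result. After rounding, its error is at most $2\alpha$. Each $g^t$ with $t\le8T$ is the sum of $g^0$ and one increment for each nonzero binary digit of $t$. The targets telescope, so
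\[
\norm{g^t-\nabla f(\theta^t)}\le2J\alpha=\epsilon/4 .
\]
A point output in line 3 is thus $\epsilon$-stationary. Whenever the test fails, smoothness gives
\[
f(\theta^t)\le f(\theta^{t-1})-\frac{\epsilon}{2L}\cdot\frac\epsilon2+\frac L2\Big(\frac{\epsilon}{2L}\Big)^2=f(\theta^{t-1})-\frac{\epsilon^2}{8L}.
\]
This can happen at most $8T$ times, so the algorithm stops in line 3.

Initialization costs $\TO(nd)$ and uses $\TO(n+\sigma^2/\epsilon^2)$ samples. Since $m\le n\le d$, iteration $t$ costs $\TO(kd)$. Its number of samples is
\[
\TO(mb)=\TO\big(\min\{n,k^2\}+\min\{k^2,\sigma^2/\epsilon^2\}\big)=\TO\big(k(\sqrt n+\sigma/\epsilon)\big).
\]
The sum of $k$ over all iterations is $\BO(TJ)$, which proves \eqref{eq:upper}. In the classical variant, each selected agent clips $v_i$ to norm $10mr$ and sends it to accuracy $\alpha/6$. This costs $\TO(md)=\TO(k\sqrt n\,d)$ per iteration. \qed

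\subsection{Proof of Theorem~\ref{th:lower}}
The initial cost cannot be avoided.
\begin{lemma}\label{lem:nd}
Under the hypotheses of Theorem~\ref{th:lower}, every quantum protocol has cost $\Omega(nd)$.
\end{lemma}
The proof is in Appendix~\ref{app:nd}. For the remaining terms, split the agents into a group of $m$, called Alice, and a group of $n-m$, called Bob, both of size at least $n/3$.

We build an objective whose stationary points reveal $K$ short \emph{keys}. To find a key, Bob must look up a string of length $\ell=\lfloor d/2\rfloor$ held by Alice. Gradient descent passes these strings one after another through a single block of $\ell$ coordinates, so $K\ell$ can far exceed $d$. Since this block is overwritten, a key must be checkable without its string. We therefore also make each key the unique common element of two sets, one held by each group. The main step is to show that these sets do not help a protocol to find the keys.

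\paragraph{The Objective}
Fix a large absolute constant $\kappa$, and put $c_0=\kappa^{-2}$ and $\delta=10^{-4}/\kappa$. By the Gilbert--Varshamov bound, there is a code $\code\subset\{\pm1\}^\ell$ of distance at least $c_0\ell$ with
\begin{equation}\label{eq:code}
|\code|\ge2^\ell e^{-\delta\ell/20}.
\end{equation}
The convex sets $Z_u=\{z\in\RR^\ell:u_jz_j\ge1/(2\sqrt\ell)\text{ for all }j\}$, $u\in\code$, are at mutual distance at least $\sqrt{c_0}$. Call $g\in\RR^\ell$ a \emph{guide} for $u$ if $\norm g\le2$ and $\dist(g,Z_u)\le\sqrt{c_0}/8$.

Let $N$ be a power of two, chosen below. Fix $4N$ unit vectors in $\RR^q$, $q=\BO(\log N)$, with pairwise inner products at most $a:=1/20$. These are the possible keys. For $y\in\RR^q$ and a key $e$, define
\[
s(y)=(\norm y-1)_+,\qquad b_e(y)=\varphi\big((a-\norm{y-(1+a)e})_+\big),\qquad \varphi(x)=\int_0^x\min\{v,a-v\}\,dv .
\]
The bump $b_e$ vanishes outside the open ball $\mathcal B_e$ of radius $a$ about $(1+a)e$. These balls are disjoint.

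For each $k\in[K]$, the instance consists of key sets $A_k,B_k$, a vector $g_k\in\RR^\ell$, and a map $e_k(\cdot)$ from $\code$ to keys. Put
\[
V_k(y)=\frac{s(y)^2}{2}-\frac23\sum_{e\in A_k}b_e(y)-\frac23\sum_{e\in B_k}b_e(y),\qquad
H_k(z)=\sum_{u\in\code}\vartheta\big(\dist^2(z,Z_u)\big)\,e_k(u).
\]
Here $\vartheta$ is a fixed smooth cutoff, equal to $1$ on $[0,c_0/16]$ and to $0$ on $[c_0/9,\infty)$. Let $\psi:\RR^q\to[0,1]$ be a fixed smooth radial cutoff, equal to $1$ where $s\le a/4$ and to $0$ where $s\ge a/2$. The weights
\[
w_k(y_1,\dots,y_K)=\psi(y_k)^2\prod_{k'<k}\big(1-\psi(y_{k'})^2\big)
\]
select the first block that does not yet hold a key. Let $\Pi$ be a fixed bounded, radial, $1$-Lipschitz map with bounded second derivative that is the identity on the ball of radius $3$. With small constants $\gamma_1,\gamma_2$, define
\begin{equation}\label{eq:F}
F(z,y_1,\dots,y_K)=\sum_kV_k(y_k)+\gamma_1\Big(\frac{\norm z^2}{2}-\sum_kw_k\ip{g_k}{\Pi(z)}\Big)-\gamma_2\sum_kw_k\ip{H_k(z)}{\Pi(y_k)} .
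\end{equation}

We write $F=\frac1n\sum_iF_i$ as follows. Every $F_i$ contains $\sum_ks(y_k)^2/2+\gamma_1\norm z^2/2$. Bob's agents add $n/(n-m)$ times the terms involving $B_k$ and $H_k$. Alice's agents add $n/m$ times the terms involving $A_k$ and $g_k$, except that agent $i$ uses its own vector $g_{ik}$ in place of $g_k$. The vector $g_k$ is the mean of the $g_{ik}$.

\begin{lemma}\label{lem:land}
There are absolute constants $\gamma_1,\gamma_2,\epsilon_0,C_1>0$ with the following properties. Each $F_i$ is $S$-smooth for $S=C_1(1+\max_{i,k}\norm{g_{ik}})$. Suppose that, for every $k$, the vector $g_k$ is a guide for some $u_k\in\code$ and $A_k\cap B_k=\{e_k(u_k)\}$. Then $F(0)-\inf F\le C_1K$, and
\[
\norm{\nabla F(z,y)}\le\epsilon_0\quad\Longrightarrow\quad y_k\in\mathcal B_{e_k(u_k)}\ \text{ for every }k .
\]
\end{lemma}
The proof is in Appendix~\ref{app:land}. We give the agents
\begin{equation}\label{eq:scale}
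f_i(\theta)=\frac{S\epsilon^2}{L\epsilon_0^2}\,F_i\Big(\frac{L\epsilon_0}{S\epsilon}\theta\Big),\qquad K=\Big\lfloor\frac{\epsilon_0^2T}{C_1S}\Big\rfloor .
\end{equation}
These functions are $L$-smooth. Under the hypothesis of the lemma, their average has gap at most $\Delta$, and each of its $\epsilon$-stationary points reveals all $K$ keys.

Let $\cost$ bound the traffic. We may assume $\cost\le ndT$. Take $N$ to be the least power of two with
\begin{equation}\label{eq:N}
N\ge400KD_0^2,\qquad D_0=8\cost+2K+26 .
\end{equation}
Then $\log N=\BO(\log(nd))$. For large $C_0$ we have $\ell+Kq\le d$, and any remaining coordinates are ignored. Also, $\ell$ exceeds $K+\log N$ by as large a constant factor as we need.

\paragraph{Removing the Checks}
The next lemma eliminates the sets $A_k,B_k$ at the price of a factor $N^{-K}$ in correlation. This price is small compared with $2^{-\Omega(\ell K)}$.

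\begin{lemma}\label{lem:check}
Let $u_1,\dots,u_K$ be independent and uniform in $\code$. Let Alice's vectors $g_{ik}$ be generated from them so that, with probability at least $0.99$, every $g_k$ is a guide for $u_k$. Independently, give Bob uniformly random tables $\xi_k:\code\to\{\pm1\}$. The protocol of Theorem~\ref{th:lower} yields a protocol of the same type and communication whose output is a sign satisfying
\begin{equation}\label{eq:corr}
\EE\Big[\mathrm{output}\cdot\prod_{k=1}^K\xi_k(u_k)\Big]\ge\tfrac14N^{-K}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:check}.

\paragraph{Proof of Part (a)}
Let $g_{ik}=u_k/\sqrt\ell$ for all of Alice's agents. Then $S=\BO(1)$ and $K=\Theta(T)$. The sign matrix $[\prod_k\xi_k(u_k)]$, with rows indexed by $u\in\code^K$ and columns by $\xi$, has orthogonal rows. Thus \eqref{eq:disc} and \eqref{eq:corr} give
\[
\tfrac14N^{-K}\le2^{4\cost+6}\,|\code|^{-K/2}.
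\]
Hence $\cost=\Omega(\ell K)=\Omega(dT)$. Together with Lemma~\ref{lem:nd}, this proves (a).

\paragraph{Proof of Part (b)}
Now let $\cost$ be the total cost and put $\rho=\sqrt{\kappa/m}$. If $\rho>1/8$, then $n=\BO(1)$ and (a) suffices. Otherwise, give each of Alice's agents a noisy copy $X_i\in\{\pm1\}^{D}$, $D=\ell K$, of $u=(u_1,\dots,u_K)$. Given $u$, all entries are independent and $\EE X_i=\rho u$. Let $g_{ik}$ be the $k$th block of $X_i$ divided by $\rho\sqrt\ell$. Then $S=\Theta(\sqrt n)$. If $K=0$, then $T=\BO(\sqrt n)$ and Lemma~\ref{lem:nd} suffices. So assume $K=\Theta(T/\sqrt n)$.

The entries of $\sqrt\ell\,g_k-u_k$ are independent, centered and sub-Gaussian with variance proxy $1/\kappa$. Consequently $\EE\norm{g_k}^2\le2$ and $\EE\dist^2(g_k,Z_{u_k})\le e^{-\kappa/8}\le c_0/128$. Both quantities are means of $\ell$ independent terms of bounded variance. By Chebyshev's inequality, some $g_k$ fails to be a guide with probability $\BO(K/\ell)\le0.01$. Lemma~\ref{lem:check} therefore applies.

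\begin{lemma}\label{lem:classical}
For these inputs, consider a classical protocol that broadcasts at most $\cost'\le D/(1000\rho^2)$ bits, including its output. Its correlation with $\prod_k\xi_k(u_k)$ is at most
\[
e^{-\delta D/20}+2^{-D}+2(\cost'+D)^{K/2}e^{-D/6}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:classical}. For $\cost'=\cost+1$ and large $C_0$, this bound is below $N^{-K}/4$, because $\ell\ge C_0\log(nd)$. In view of \eqref{eq:corr}, we must have $\cost+1>\ell Km/(1000\kappa)=\Omega(d\sqrt nT)$. With Lemma~\ref{lem:nd}, this proves (b). \qed

\section{Conclusions}
In high dimension, the quantum communication complexity of distributed smooth non-convex optimization is $\widetilde\Theta(d(n+L\Delta/\epsilon^2))$. It is attained together with near-optimal sample complexity, and it is smaller than the classical complexity by a factor of up to $\sqrt n$. The upper bound assumes noiseless quantum links and a classical broadcast. We have not determined the quantum complexity in low dimension, or when every delivery of the iterate is charged separately.

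\appendix
\section{Missing Proofs from Section 3}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
\paragraph{Reduction to Probabilities}
Agent $i$ announces $m_i=\lfloor\norm{v_i}/R\rfloor+1$ in unary. The protocol returns zero as soon as these numbers sum to more than $2m$, which does not happen under the hypothesis. Agent $i$ owns $m_i$ \emph{slots}, each holding $v_i/m_i$. There are $M\in[m,2m]$ slots, and each holds a vector of norm at most $R$. It suffices to estimate their mean to within $\alpha/2$.

We flatten these vectors as in \cite{suresh}. Pad $d$ to a power of two. The hub broadcasts $d$ random signs, and each vector is multiplied by these signs and then by the orthogonal Hadamard matrix. By Hoeffding's inequality, with probability $0.99$ all entries lie in $[-B,B]$, where $B=R\sqrt{2\ln(200Md)/d}$. Entries outside this range are clipped. For the $j$th entry $x_{sj}$ of slot $s$, put
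\[
p_{sj}=\frac12+\frac{x_{sj}}{4B}\in\Big[\frac14,\frac34\Big],\qquad a_j=\frac1M\sum_sp_{sj}.
\]
It now suffices to estimate every $a_j$ to within $\alpha/(8B\sqrt d)$.

\paragraph{The Ideal Computation}
Let $O_j$ act on a slot register and a qubit. Controlled on $\ket s$, it applies the rotation taking $\ket0$ to $\sqrt{1-p_{sj}}\ket0+\sqrt{p_{sj}}\ket1$. Let $\ket\Upsilon=M^{-1/2}\sum_s\ket s\ket0$. We apply Fact~\ref{f:ae} with
\[
\ket\Psi=O_j\ket\Upsilon,\qquad G=O_j\,(2\ket\Upsilon\langle\Upsilon|-I)\,O_j^{-1}Z,
\]
where $Z$ acts on the qubit. The required accuracy is reached with $P=\TO(R/\alpha)$. To control $G$ it is enough to control its two reflections. Hence the computation makes fewer than $2P$ uncontrolled calls to $O_j^{\pm1}$.

The hub runs $\BO(\log(2d))$ independent copies for each $j$ and takes medians. All medians are accurate with probability $0.99$. The $Q=\BO(d\log(2d))$ copies run in lockstep and are in a product state at all times.

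For each value of its control register, a copy lies in the plane spanned by
\[
\sum_s\sqrt{1-p_{sj}}\,\ket s\ket0\qquad\text{and}\qquad\sum_s\sqrt{p_{sj}}\,\ket s\ket1
\]
just before each call to $O_j^{-1}$ and just after each call to $O_j$. In every unit vector of this plane, each slot has probability at most $3/M$. The calls do not change the distribution of the slot register. This bound therefore holds at the input of every call.

\paragraph{Implementing the Calls}
Let $W=\lceil18Q/M+\log_2(10^6MP^2)\rceil$. The hub implements one simultaneous call for all $Q$ copies as follows.
\begin{enumerate}
\item For every slot $s$, it reversibly computes the list of the first $W$ copies whose slot register equals $s$.
\item Controlled on this list, it swaps the qubits of these copies into a packet with exactly $W$ places. Each place is labeled with the coordinate $j$ of its copy, or with a blank.
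\item It sends every packet to the owner of its slot. Controlled on each label, the owner applies the corresponding rotation or its inverse, and returns the packet.
\item The hub reverses steps 2 and 1.
\end{enumerate}
The labels serve only as controls, so all work registers return to their initial state. The resulting unitary agrees with the ideal call on all basis states in which no slot is requested more than $W$ times.

In the ideal state, the number of requests for a slot is a sum of independent indicators with mean at most $3Q/M\le W/6$. By the Chernoff bound, it exceeds $W$ with probability at most $2^{-W}$. Applied to the ideal state, the real and ideal calls thus differ in norm by at most $2\sqrt{M2^{-W}}\le1/(500P)$. Unitary errors add, so the final states differ by at most $0.004$. The total failure probability is below $0.1$.

The calls transmit $\BO(PMW\log(2d))=\TO((d+m)R/\alpha)$ qubits, and the preprocessing broadcasts $\BO(d+m)$ bits. \qed

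\subsection{Proof of Lemma~\ref{lem:nd}}\label{app:nd}
We isolate one agent, as in \cite{ka}. By a volume argument, there are $2^{\lfloor d/2\rfloor}$ vectors of norm at most $3\epsilon$ with mutual distances greater than $2\epsilon$. Let $v$ be uniform among them. Let $G_1,\dots,G_n$ be independent standard Gaussian vectors with average $\bar G$. For a large number $M$, set
\[
v_i=v+M(G_i-\bar G),\qquad f_i(\theta)=\tfrac L2\norm\theta^2-\ip{v_i}{\theta}.
\]
The gap of $f$ is at most $9\epsilon^2/(2L)\le\Delta$, and an $\epsilon$-stationary point determines $v$.

Let $\cost$ be the cost. Some agent $i\ne1$ transmits at most $\cost/(n-1)$ symbols in expectation. Stop the protocol if it is about to exceed six times this number. The hub still recovers $v$ with probability at least $1/2$.

Given $v$, the vector $(v_j)_{j\ne i}$ is a nondegenerate Gaussian with covariance proportional to $M^2$. For large $M$, its law is within total variation $1/6$ of the centered law, for every $v$. Draw it from the centered law using shared randomness, and let agent $i$ set $v_i=nv-\sum_{j\ne i}v_j$. Now only agent $i$ has an input that depends on $v$, and the others recover $v$ with probability at least $1/3$. Fact~\ref{f:ns} gives $1/3\le2^{12\cost/(n-1)-\lfloor d/2\rfloor}$, so $\cost=\Omega(nd)$. \qed

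\subsection{Proof of Lemma~\ref{lem:land}}\label{app:land}
\paragraph{Smoothness and Gap}
The functions $s^2/2$ and $b_e$ have $1$-Lipschitz gradients. The bumps have disjoint supports, and different $k$ use different blocks of variables. These terms are therefore $\BO(1)$-smooth. The summands of $H_k$ also have disjoint supports, and the squared distance to a convex set has a $2$-Lipschitz gradient. So $H_k$, its derivative, and the Lipschitz constant of its derivative are $\BO(1)$.

It remains to control the weights. Differentiate along a line with unit direction $(v_1,\dots,v_K)$. Write $x_k=\psi(y_k)^2$ and $\pi_k=\exp(-\frac12\sum_{k'\le k}x_{k'})$. Then
\[
|x_k'|\le C\sqrt{x_k}\norm{v_k},\qquad |x_k''|\le C\norm{v_k}^2,\qquad \sum_kx_k\pi_k^2\le\int_0^\infty e^{-x}dx=1 .
\]
The vector $w=(w_k)$ is the distribution of the first success among independent coins with biases $x_k$. It is multilinear in $x$, and $\norm w_1\le1$. Its derivative $\partial_kw$ is $\prod_{k'<k}(1-x_{k'})$ times a vector of $\ell_1$-norm at most $2$ that does not depend on $x_1,\dots,x_k$. Hence
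\[
\norm{\partial_kw}_1\le C\pi_k,\qquad\norm{\partial_k\partial_{k'}w}_1\le C\pi_k\pi_{k'} .
\]
By Cauchy--Schwarz, $\sum_k\pi_k|x_k'|\le C$. It follows that $\norm{w'}_1,\norm{w''}_1\le C$.

By the product rule, the two weighted sums in \eqref{eq:F} have values, gradients and smoothness constants $\BO(\max_k\norm{g_k})$ and $\BO(1)$, respectively. The same holds with $g_{ik}$ in place of $g_k$, which gives the bound on $S$. When the $g_k$ are guides, $F(0)=0$ and $F\ge-CK$.

\paragraph{A Single Block}
Write $V=V_k$ and $e^*=e_k(u_k)$. We claim that there are constants $c_1,c_2(\lambda)>0$, independent of the instance and the dimension, such that:
\begin{enumerate}
\item[(i)] if $\norm{\nabla V(y)}<c_1$, then either $s(y)<a/4$, or $s(y)>a/2$ and $y\in\mathcal B_{e^*}$;
\item[(ii)] if $\lambda>0$ and $s(y)\le a/4$, then $\norm{\nabla V(y)-\lambda e^*}\ge c_2(\lambda)$.
\end{enumerate}
For $\lambda\ge0$ put $r=\nabla V(y)-\lambda e^*$ and $s=s(y)$. The triangle inequality gives $\norm{\nabla b_e(y)}\le s$ for every $e$.

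Suppose first that $y\in\mathcal B_e$ with $e\ne e^*$, and let $\hat y=y/\norm y$. The key $e$ lies in at most one of $A_k,B_k$, so $\norm{\nabla V(y)-s\hat y}\le2s/3$. Also $\ip{e^*}{\hat y}\le(1+a)a+a\le1/8$. Thus
\[
\norm r\ge\ip r{\hat y}\ge s/3-\lambda/8,\qquad\norm r\ge\lambda-5s/3 .
\]
Six times the first inequality plus the second gives $\norm r\ge(s+\lambda)/28$. This is enough for both claims.

Outside these balls, $\nabla V$ is the gradient of $s^2/2-\frac43b_{e^*}$. If also $y\notin\mathcal B_{e^*}$, then $\norm{\nabla V}=s$, which settles the case $s>a/2$. For this function we now show that $r\ne0$ whenever $s\le a/2$ and $s+\lambda>0$. Let $y_\perp$ be the component of $y$ orthogonal to $e^*$.
\begin{itemize}
\item If $s=0$, then $r=-\lambda e^*$.
\item If $s>0$ and $y_\perp\ne0$, then $\ip r{y_\perp}>0$. Indeed, as $\norm{y_\perp}$ grows, $s^2/2$ has positive derivative and $b_{e^*}$ does not increase.
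\item If $s>0$ and $y_\perp=0$, then $r$ equals $-(s/3+\lambda)e^*$ or $-(s+\lambda)e^*$.
\end{itemize}
The norm of $r$ is a fixed continuous function of $\ip y{e^*}$, $\norm{y_\perp}$ and $\lambda$. Compactness in the first two variables proves (i) and (ii).

\paragraph{Stationary Points}
Suppose $\norm{\nabla F(z,y)}\le\epsilon_0$, where $\epsilon_0\le\gamma_2\le\gamma_1$. The bounds on the weighted sums give $\norm{\nabla V_k(y_k)}\le C\gamma_1$ for all $k$. Choose $\gamma_1$ so that this is below $c_1$. By (i), every $\psi(y_k)$ is locally constant and equal to $0$ or $1$.

Assume that one of them equals $1$, and let $k$ be the first such index. Locally $w_k=1$ and all other weights vanish. The $z$-gradient then gives
\[
\norm{z-D\Pi(z)^\top g_k}\le C\gamma_2/\gamma_1\le\sqrt{c_0}/8
\]
for a small enough $\gamma_2$. Hence $\norm z<3$, so $D\Pi(z)=I$ and $\dist(z,Z_{u_k})\le\sqrt{c_0}/4$. Therefore $H_k(z)=e^*$ and $\nabla_{y_k}F=\nabla V_k(y_k)-\gamma_2e^*$. This contradicts (ii) if $\epsilon_0<c_2(\gamma_2)$. So the second alternative in (i) holds for every $k$. \qed

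\subsection{Proof of Lemma~\ref{lem:check}}\label{app:check}
\paragraph{The Sets}
Identify $[N]$ with $\mathbb F_2^{\log_2N}$, and index the keys by triples $(j,b,c)\in[N]\times\{1,2\}\times\{0,1\}$. For each pair $(k,j)$, Alice receives two bits $a_{kj}(1),a_{kj}(2)$, and Bob receives a pair $(b_{kj},c_{kj})$. Call these inputs the \emph{checks}, and set
\[
A_k=\{(j,b,c):a_{kj}(b)=c\},\qquad B_k=\{(j,b_{kj},c_{kj}):j\in[N]\},\qquad x_{kj}=\mathbf 1\{a_{kj}(b_{kj})=c_{kj}\}.
\]
Thus $x\in\{0,1\}^{KN}$ records the intersections. Bob also receives uniform tables $h_k:\code\to[N]$. He lets $e_k(u)$ be the element of $B_k$ with first entry $h_k(u)$.

Let $\omega$ collect the $u_k$, $g_{ik}$ and $h_k$, and write $\mathbf j(\omega)=(h_k(u_k))_k$. For $\mathbf j\in[N]^K$, let $x^{\mathbf j}$ have ones exactly at the positions $(k,j_k)$. Let $\chi(j)=\pm1$ according to the first bit of $j$, and let $\chi(\mathbf j)=\prod_k\chi(j_k)$.

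Run the protocol on the functions \eqref{eq:scale}. The hub decodes a vector $\hat{\mathbf j}$ from the output, using a default if decoding fails, and returns $\chi(\hat{\mathbf j})$. Let $p_\omega(x)$ be the expected sign when the checks are uniform conditioned on $x$. If all $g_k$ are guides, Lemma~\ref{lem:land} implies $\chi(\mathbf j(\omega))\,p_\omega(x^{\mathbf j(\omega)})\ge1/3$. Therefore the function $\phi_\omega(\mathbf j)=\chi(\mathbf j)p_\omega(x^{\mathbf j})$ satisfies
\begin{equation}\label{eq:success}
\EE_\omega\,\phi_\omega(\mathbf j(\omega))\ge0.99/3-0.01=0.32 .
\end{equation}

\paragraph{Approximation by a Polynomial}
This step is the pattern matrix argument of \cite{sherstov}. Fix $\omega$. As a function of the two parties' checks at one position, $(-1)^{x_{kj}}$ is a $4\times4$ matrix with zero row sums, zero column sums and norm $\sqrt8$.

For a set $U$ of positions, let $M_U$ be the matrix of $\prod_{(k,j)\in U}(-1)^{x_{kj}}$. It is a tensor product of copies of this matrix and all-ones matrices. Its norm, normalized as in \eqref{eq:disc}, is $2^{-|U|/2}$. Distinct $M_U$ have orthogonal row spaces and orthogonal column spaces, so the norm of a signed sum is the largest norm of a summand.

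Uniform checks give a uniform $x$. Hence the Fourier coefficient $\hat p_\omega(U)$ is the correlation of the output with $M_U$. Applying \eqref{eq:disc} to $\sum_{|U|>D_0}\operatorname{sign}(\hat p_\omega(U))M_U$ yields
\[
\sum_{|U|>D_0}|\hat p_\omega(U)|\le2^{4\cost+6-D_0/2}=2^{-K-7}.
\]
So $p_\omega$ is uniformly within $2^{-K-7}$ of a multilinear polynomial of degree at most $D_0$.

\paragraph{Averaging Over a Key}
Let $r$ be a multilinear polynomial of degree at most $D_0$ on $\{0,1\}^N$, and let $\mathbf 1_I$ be the indicator vector of $I\subseteq[N]$. The sum $\sum_{j\in I}(r(\mathbf 1_{\{j\}})-r(0))$ is the derivative at $0$ of $v\mapsto r(v\mathbf 1_I)$. This univariate polynomial is bounded by $\norm r_\infty$ on $[0,1]$. As in \cite{nisan}, Markov's polynomial inequality bounds the derivative by $2D_0^2\norm r_\infty$. Apply this to the two level sets of $\chi$, which have equal size:
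\[
\big|\EE_j\,\chi(j)\,r(\mathbf 1_{\{j\}})\big|\le\eta\norm r_\infty,\qquad\eta=\frac{4D_0^2}{N}\le\frac1{100K}.
\]

Let $\mathsf E_k$ average a function of $\mathbf j$ over $j_k$. The last inequality can be applied to one block of $x$ after another, because averaging does not raise the degree in the other blocks. For $I\subseteq[K]$ this gives $\norm{\prod_{k\in I}\mathsf E_k\,\phi_\omega}_\infty\le2\eta^{|I|}+2^{-K-7}$. Consequently, $\Phi_\omega=\prod_k(1-\mathsf E_k)\phi_\omega$ satisfies
\[
\norm{\Phi_\omega-\phi_\omega}_\infty\le2\big((1+\eta)^K-1\big)+2^{-7}\le0.03 .
\]
By \eqref{eq:success}, $\EE_\omega\Phi_\omega(\mathbf j(\omega))\ge1/4$.

\paragraph{Fixing the Checks}
For $\lambda\in[N]^K$ let $\chi_\lambda(\mathbf j)=\prod_k(-1)^{\lambda_k\cdot j_k}$. The operator $\prod_k(1-\mathsf E_k)$ keeps exactly the characters for which every $\lambda_k$ is nonzero. Thus
\[
\frac14\le\sum_{\lambda_1,\dots,\lambda_K\ne0}\EE_{\mathbf j}\Big[\chi(\mathbf j)\chi_\lambda(\mathbf j)\;\EE_\omega\big[p_\omega(x^{\mathbf j})\,\chi_\lambda(\mathbf j(\omega))\big]\Big].
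\]
There are fewer than $N^K$ terms. For some $\lambda$ and $\mathbf j$, the inner expectation has absolute value at least $N^{-K}/4$. The distribution of the checks in that expectation does not depend on $\omega$, so we can fix them by averaging.

Finally, the signs $\xi_k(u)=(-1)^{\lambda_k\cdot h_k(u)}$ are independent and uniform. Given them, Bob's agents can sample the $h_k$ using shared randomness. Negating the output if necessary gives \eqref{eq:corr}. \qed

\subsection{Proof of Lemma~\ref{lem:classical}}\label{app:classical}
We may fix all coins. Each transcript $\tau$ then corresponds to a nonempty product set $R_1\times\dots\times R_m\times R_0$, where $R_i$ constrains $X_i$ and $R_0$ constrains $\xi$. Put
\[
\alpha_\tau(u)=\prod_{i=1}^m\PP(X_i\in R_i\mid u),\qquad\beta_\tau=\PP(\xi\in R_0),\qquad\Lambda(\tau,u)=\ln\frac{\alpha_\tau(u)}{\bar\alpha_\tau},
\]
where $\bar\alpha_\tau$ is the mean of $\alpha_\tau$ over the whole cube $\{\pm1\}^D$.

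\paragraph{An Exponential Tail Bound}
In this step $u$ is uniform on the whole cube, so that $\PP(\tau,u)=2^{-D}\beta_\tau\alpha_\tau(u)$. We prove
\begin{equation}\label{eq:tail}
\PP(\Lambda>D/6)\le e^{-\delta D/10}.
\end{equation}
Let $\mathcal Z=\EE_\PP e^{\delta\Lambda}$, and let $\QQ=\PP\,e^{\delta\Lambda}/\mathcal Z$. We have $\Lambda\le D$, and $\mathcal Z\ge1$ because $\EE_\PP\Lambda\ge0$. Hence
\begin{equation}\label{eq:KL}
0\le\KL(\QQ\|\PP)=\delta\,\EE_\QQ\Lambda-\ln\mathcal Z\le\delta D .
\end{equation}

Write $u^j$ for $u$ with coordinate $j$ flipped. Every positive distribution $\nu$ on the cube satisfies the modified logarithmic Sobolev inequality
\[
\KL(\nu\|\mathrm{unif})\le\frac12\sum_j\EE_\nu\ln\frac{\nu(u)}{\nu(u^j)} .
\]
In one dimension this is convexity of $\KL$ in its second argument. The general case follows by subadditivity of entropy. Apply it to $\nu=\QQ(\cdot\mid\tau)\propto\alpha_\tau^{1+\delta}$. Since $\EE_\nu\Lambda=\KL(\nu\|\mathrm{unif})-\KL(\nu\|\PP(\cdot\mid\tau))$, we obtain
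\begin{equation}\label{eq:lsi}
\EE_\QQ\Lambda\le\EE_\QQ\sum_j\ln\frac{\alpha_\tau(u)}{\alpha_\tau(u^j)} .
\end{equation}

Let $Y_{ij}=\EE[X_{ij}u_j\mid\tau,u]-\rho$ and $\gamma=2\rho/(1-\rho^2)\le3\rho$. Flipping $u_j$ multiplies the likelihood of $X_i$ by $1-\gamma(X_{ij}u_j-\rho)$. Therefore $\alpha_\tau(u^j)/\alpha_\tau(u)=\prod_i(1-\gamma Y_{ij})$. Since $|\gamma Y_{ij}|\le1/2$, inequality \eqref{eq:lsi} gives
\[
\EE_\QQ\Lambda\le\gamma\,\EE_\QQ\sum_{i,j}Y_{ij}+\gamma^2\,\EE_\QQ\sum_{i,j}Y_{ij}^2 .
\]
We bound both terms using \eqref{eq:KL} and the variational inequality $\EE_\QQ G\le\KL(\QQ\|\PP)+\ln\EE_\PP e^G$.

For the first term, the inequalities of Jensen and Hoeffding give $\ln\EE_\PP\exp(v\sum Y_{ij})\le v^2mD/2$. Optimizing over $v>0$ yields $\EE_\QQ\sum Y_{ij}\le D\sqrt{2m\delta}$.

For the second term, conditioning the product law of $(X_1,\dots,X_m)$ on $\tau$ has relative entropy $\ln(1/\alpha_\tau(u))$. The chain rule and Pinsker's inequality give $\sum Y_{ij}^2\le2\ln(1/\alpha_\tau(u))$. Also $\EE_\PP[1/\alpha_\tau(u)]=\sum_\tau\beta_\tau\le2^{\cost'}$. Hence $\EE_\QQ\sum Y_{ij}^2\le2(\delta D+\cost')$.

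Using $m\rho^2=\kappa$ and $\rho^2\cost'\le D/1000$, we conclude that
\[
\EE_\QQ\Lambda\le3D\sqrt{2\kappa\delta}+18\rho^2(\delta D+\cost')\le D/15 .
\]
By \eqref{eq:KL}, $\mathcal Z\le e^{\delta D/15}$. Markov's inequality proves \eqref{eq:tail}.

\paragraph{The Correlation}
Return to $u$ uniform in $\code^K$, and let $c_\tau(u)=\EE[\prod_k\xi_k(u_k)\mid\xi\in R_0]$. The correlation is at most
\[
|\code|^{-K}\sum_\tau\sum_{u\in\code^K}\beta_\tau\,\alpha_\tau(u)\,|c_\tau(u)| .
\]
By \eqref{eq:code} and \eqref{eq:tail}, the pairs with $\Lambda>D/6$ contribute at most $e^{-\delta D/20}$. Put $b=\cost'+D$. The transcripts with $\beta_\tau<2^{-b}$ contribute at most $2^{-D}$.

For any other transcript, consider the degree-$K$ polynomial $r(\xi)=\sum_uc_\tau(u)\prod_k\xi_k(u_k)$. Its monomials are distinct. H\"older's inequality and Bonami's inequality $\norm r_b\le(b-1)^{K/2}\norm r_2$ give
\[
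\norm r_2^2=\sum_uc_\tau(u)^2=\EE[r\mid R_0]\le\beta_\tau^{-1/b}\norm r_b\le2b^{K/2}\norm r_2 .
\]
Thus $\sum_u|c_\tau(u)|\le2b^{K/2}|\code|^{K/2}$. The remaining pairs have $\alpha_\tau(u)\le e^{D/6}\bar\alpha_\tau$, and $\sum_\tau\beta_\tau\bar\alpha_\tau=1$. By \eqref{eq:code}, they contribute at most
\[
2b^{K/2}e^{D/6}|\code|^{-K/2}\le2b^{K/2}e^{-D/6}.
\]
Adding the three contributions proves the lemma. \qed

\end{document}
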